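\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newcommand{\MMAP}{\mathrm{MMAP}}
\newcommand{\NPPP}{\mathrm{NP}^{\mathrm{PP}}}
\newcommand{\NAE}{\mathrm{NAE}}
\newcommand{\ZOOM}{\mathtt{ZOOM\_MMAP}}

\title{Solving Marginal MAP Problems Exactly with Counting Oracles and Replicates: A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Marginal MAP problem is $\NPPP$-complete, yet replicating its summed variables reduces its approximation to counting. We ask for which models replication can deliver the \emph{exact} optimum. We answer this question for every finite set of non-negative rational potentials on every finite domain, with evidence allowed. The problem is either solvable in polynomial time, or equivalent to \#P, or $\NPPP$-complete. The last case is characterized by a single obstruction: some two-variable marginal is frustrated, in the manner of an antiferromagnetic edge. In its absence, our algorithm $\ZOOM$ finds the optimum with polynomially many counting queries on replicates of the model. The algorithm rests on a structure theorem, which says that after the domains of the variables are suitably pruned, near-optimality can be recognized by looking at a constant number of variables at a time.
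\end{abstract}

\section{Introduction}

The Marginal Maximum A Posteriori (Marginal MAP) problem asks for a decision $a$ that maximizes a sum $Z(a)=\sum_x w(a,x)$. It models prediction with latent variables, as well as decision-making under uncertainty. In general it is $\NPPP$-complete \cite{PD}, so it is presumably harder than both of its ingredients, \emph{maximization} and \emph{counting}.

Xue, Li, Ermon, Gomes and Selman \cite{Xue} showed that this extra hardness disappears under approximation. Their algorithm $\mathtt{XOR\_MMAP}$ makes $T$ \emph{replicates} of the summed variables, all sharing one decision, and hands them to an NP oracle along with random parity constraints. Replicates also appear in sampling methods \cite{DGR} and in maximum model counting \cite{FRS}. Their effect is easy to see. With $m$ binary decision variables, the single count $\sum_a Z(a)^T$ determines $\max_a Z(a)$ up to a factor of $2^{m/T}$. However, polynomially many replicates guarantee only logarithmically many bits of the optimum in this way, even when the count is exact. We ask: \emph{for which models can replicates recover all the remaining bits, and for which is Marginal MAP really harder than counting?}

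Earlier complexity results fall into two groups. The first restricts the graph of the model, for example to a tree or a polytree \cite{PD,dC}. The second restricts the potentials, but treats the two ingredients separately. Here complete classifications are known for counting \cite{Bul13,DR,CCL} and for maximization \cite{KO,KKR,Bul17,Zhuk}. We know of no such classification for their combination. The closest work concerns approximate counting. Bulatov and Hedayaty \cite{BH} use the maximizers of a count as a gadget, and describe the Boolean relations obtainable in this way. Chen et al.\ \cite{Chen} classify approximate counting by conditions on two-variable marginals, when all unary potentials are available. One case of our question follows from known facts: marginals of binary log-supermodular models are log-supermodular \cite{AD,BDGJ}, so submodular minimization \cite{GLS} maximizes them with a counting oracle.

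We give a complete classification, for arbitrary finite domains and arities. The potentials may contain zeros, and no unary potentials are assumed apart from evidence. Every set of potentials falls into one of three cases: polynomial time, equivalent to \#P, or $\NPPP$-complete. Unless $\NPPP=\mathrm{P}^{\mathrm{PP}}$, Marginal MAP reduces to counting if and only if no two-variable marginal is frustrated.

The main step is the algorithm $\ZOOM$. It subtracts a baseline $\beta$ from $Z$ before replicating, which magnifies the differences between good decisions. This is useful only on a set of decisions that all have value close to the optimum, and such a set needs a short description. We prove that one always exists in the unfrustrated case. The proof combines the algebraic theory of valued constraints \cite{KO,BK}, retractions in the spirit of Mar\'oti \cite{Mar}, and a quantitative form of the Baker--Pixley argument \cite{BP}.

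The classification cannot be read off from the complexity of the two ingredients. For both 2-SAT and monotone 2-SAT, satisfiability is easy, counting is \#P-hard, and approximate counting is NP-hard. Nevertheless, Marginal MAP is $\NPPP$-complete for the former and equivalent to \#P for the latter.

\section{Preliminaries}

{\bf Problem Definition} Fix a finite domain $D$ with $|D|\ge2$. A \emph{language} $\Gamma$ is a finite set of potentials $D^r\to\mathbb{Q}_{\ge0}$, of any arities $r$. As usual in Marginal MAP, we allow evidence: $\Gamma$ always contains the indicator function of each label $d\in D$. A \emph{model} $w(a,x)$ is a product of potentials from $\Gamma$, applied to tuples of the variables $a_1,\ldots,a_m,x_1,\ldots,x_n$. Its \emph{marginal} is
\[
Z(a)=\sum_{x\in D^n}w(a,x),\qquad a\in D^m .
\]
We write $\langle\Gamma\rangle$ for the set of all marginals. It is closed under identifying variables and summing them out. It is also closed under products, since each factor can be given its own replicate of the summed variables.

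The problem $\MMAP(\Gamma)$ is to compute $Z^*=\max_aZ(a)$ and a maximizer, given $w$. Its \emph{threshold version} asks whether $Z^*\ge\theta$ for a given rational $\theta$, and belongs to $\NPPP$. Throughout, $\Gamma$ is fixed and constants may depend on it. After rescaling, we assume that the potentials take integer values.

\medskip\noindent
{\bf The Classification} A non-negative matrix is \emph{block-rank-1} if any two of its rows are proportional or have disjoint supports. The language $\Gamma$ is \emph{balanced} if every marginal is a block-rank-1 matrix, however its variables are split into row and column variables. Cai, Chen and Lu \cite[Theorem 1]{CCL} proved that the partition function of models over $\Gamma$ is computable in polynomial time if $\Gamma$ is balanced, and is \#P-hard otherwise. Our second dividing line is the following.

\begin{defi}
$\Gamma$ is \emph{frustrated} if there are a symmetric two-variable marginal $h\in\langle\Gamma\rangle$ and labels $d,d'$ such that
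\[
h(d,d')=\max h>\max_{b\in D}h(b,b)\qquad\text{and}\qquad h(d,d)>0 .
\]
\end{defi}

In words, the best configurations of $h$ make its two variables disagree, but agreement is not forbidden. A balanced language is not frustrated, since block-rank-1 would give $h(d',d')=h(d,d')^2/h(d,d)>\max h$.

\begin{thm}\label{thm:main}
For every language $\Gamma$:
\begin{itemize}
\item[(i)] If $\Gamma$ is balanced, then $\MMAP(\Gamma)$ is solvable in polynomial time.
\item[(ii)] If $\Gamma$ is neither balanced nor frustrated, then $\MMAP(\Gamma)$ is \#P-hard and is solvable in polynomial time with a \#P oracle.
\item[(iii)] If $\Gamma$ is frustrated, then the threshold version of $\MMAP(\Gamma)$ is $\NPPP$-complete under many-one reductions.
\end{itemize}
\end{thm}

\noindent
{\bf Fractional Polymorphisms} The \emph{loss} of a non-zero marginal $Z$ is the function $g(y)=\ln(\max Z/Z(y))\in[0,\infty]$. An operation $f:D^k\to D$ is applied to $k$ tuples coordinate by coordinate. It is \emph{idempotent} if $f(d,\ldots,d)=d$ for all $d$, and \emph{cyclic} if rotating its arguments never changes its value. A distribution $\omega$ on $k$-ary operations is a \emph{fractional polymorphism} of a set of marginals if the loss $g$ of each non-zero member satisfies
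\begin{equation}\label{eq:fpol}
\mathbb{E}_{f\sim\omega}\,g\big(f(y^1,\ldots,y^k)\big)\le\frac1k\sum_{j=1}^kg(y^j)\qquad\text{for all } y^1,\ldots,y^k .
\end{equation}
If the set contains the evidence indicators, then every operation in the support of $\omega$ is idempotent. We call $\Gamma$ \emph{cyclic} if, for every prime $p>|D|$, the set $\langle\Gamma\rangle$ has a $p$-ary fractional polymorphism supported on cyclic operations. Notice that this is a condition on all marginals, and not only on the potentials. We will see in Theorem~\ref{thm:hard} that $\Gamma$ is cyclic exactly when it is not frustrated.

\section{ZOOM\_MMAP Algorithm}

\subsection{Cyclic Case}

The procedure is shown in Algorithm~\ref{alg:zoom}. It uses two integer constants $p$ and $c$, which come from Lemma~\ref{lem:ops}, and the parameters
\[
L=c^{2p\lceil\log_2m\rceil},\qquad T=4Lm\lceil\log_2|D|\rceil .
\]
Both are polynomial in $m$, and we assume $m\ge1$. A \emph{pattern} is an assignment to at most $p-1$ decision variables. The empty pattern is written $\emptyset$.

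\begin{algorithm}[t]
\lIf{$Z$ is identically zero}{return $0$ and any decision}
Compute the box $B=B_1\times\cdots\times B_m$ of Lemma~\ref{lem:box}\;
$K\gets B$, $\beta\gets0$\;
\While{\textbf{true}}{
For every pattern $\alpha$, compute $P_\alpha=\sum_{a\in K,\ a\text{ extends }\alpha}(Z(a)-\beta)^T$\;
\lIf{$P_\emptyset=0$}{return $\beta$ and any $a\in K$}
$K\gets\{a\in B: P_\alpha\ge|D|^{-m}P_\emptyset\text{ for every pattern $\alpha$ that $a$ extends}\}$\;
$\beta\gets\beta+\lceil P_\emptyset^{1/T}/4\rceil$\;
}
\caption{$\ZOOM(w)$}\label{alg:zoom}
\end{algorithm}

\begin{thm}\label{thm:zoom}
If $\Gamma$ is cyclic, then $\ZOOM$ solves $\MMAP(\Gamma)$ exactly, in polynomial time with a \#P oracle.
\end{thm}

Here is the intuition. Suppose all candidates in $K$ have values in the window $[\beta,Z^*]$. The sums $P_\alpha$ reveal the best value compatible with each pattern, up to a small fraction of the width of the window. We keep the patterns that occur in a nearly optimal decision. The danger is that a decision made entirely of good patterns may itself be bad. For example, if $Z$ is the indicator of a long parity constraint, then every pattern is good, while half of all decisions have value zero. The box $B$ removes this danger. It retains an optimal decision, and inside it a decision made of good patterns is good. The window therefore shrinks by a constant factor in each round, with no increase in $T$.

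We start by extracting the operations that we need.

\begin{lem}\label{lem:ops}
If $\Gamma$ is cyclic, there are integers $p\ge3$ and $c\ge1$, an idempotent cyclic operation $F:D^p\to D$, and a distribution $\tau$ on binary operations, such that $t_F(y,z):=F(z,y,\ldots,y)$ is in the support of $\tau$, and the loss $g$ of every non-zero marginal satisfies
\begin{align}
g(F(y^1,\ldots,y^p))&\le c\max_jg(y^j),\label{eq:F}\\
\mathbb{E}_{t\sim\tau}\,g(t(y,z))&\le g(y)\qquad\text{whenever }g(z)<\infty.\label{eq:tau}
\end{align}
\end{lem}

\begin{proof}
For each prime $k>|D|$, let $\omega_k$ be a $k$-ary fractional polymorphism supported on cyclic operations. Let $\tau_k$ be the distribution of the operation $(y,z)\mapsto f(z,y,\ldots,y)$ for $f\sim\omega_k$. By \eqref{eq:fpol},
\[
\mathbb{E}_{t\sim\tau_k}\,g(t(y,z))\le g(y)+g(z)/k .
\]
There are finitely many binary operations, so a subsequence of the $\tau_k$ converges to some $\tau$. Since $g\ge0$, we may drop the operations outside the support of $\tau$ and pass to the limit, which gives \eqref{eq:tau}. Any $t$ in the support of $\tau$ is in the support of some $\tau_p$, so $t=t_F$ for some $F$ with $\omega_p(F)>0$. Now \eqref{eq:fpol} gives \eqref{eq:F} with $c=\lceil1/\omega_p(F)\rceil$.
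\end{proof}

Fix an input with non-zero marginal $Z$ and loss $g$. Let $R=\{a:Z(a)>0\}$, and let $R_i$ be its projection to coordinate $i$. An \emph{endomorphism} of $R$ is a tuple $u=(u_1,\ldots,u_m)$ of maps $u_i:R_i\to R_i$ that, applied coordinatewise, sends $R$ into $R$. For instance, the constant map onto any point of $R$ is an endomorphism. For $t$ in the support of $\tau$ and an endomorphism $u$, define
\[
t^u(y)=t(y,u(y)).
\]
By \eqref{eq:tau}, $t$ preserves $R$, so $t^u$ is again an endomorphism. We call these maps \emph{generators}. Let $S$ be the set of all their compositions, including the identity, and put $N=|D|!$.

\begin{lem}\label{lem:box}
In polynomial time with a \#P oracle, we can compute $e\in S$ and the box $B=\prod_iB_i$, where $B_i=e_i(R_i)$, such that $e$ is the identity on $B$ and:
\begin{itemize}
\item[(a)] The set $G=\{(e\circ s)|_B:s\in S\}$ is a group of coordinatewise permutations of $B$. Its members preserve $R\cap B$ and the values of $g$ on it.
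\item[(b)] For every $z\in R$, some $s\in S$ maps $\prod_iR_i$ into $B$, is the identity on $B$, and satisfies $g(s(z))\le g(z)$. In particular, $B$ contains an optimal decision.
\end{itemize}
\end{lem}

\begin{proof}
We use the familiar pair-merging procedure for synchronizing an automaton. Start with $e$ equal to the identity. While there are $s\in S$, a coordinate $i$, and distinct $d,d'\in e_i(R_i)$ with $s_i(d)=s_i(d')$, replace $e$ by $s\circ e$. Each step decreases $\sum_i|e_i(R_i)|$, so there are at most $m|D|$ steps. At the end, every $s\in S$ is injective on every $B_i$. In particular, $e_i$ permutes $B_i$. We replace $e$ by its $N$-th power, which has the same image and is the identity on $B$.

To implement the loop, we build for each $i$ a directed graph on $R_i^2$. It has an arc from one pair of labels to another if some generator maps the first to the second at coordinate $i$. Membership in $R$ is in NP, so the existence of an arc is a question in the polynomial hierarchy. A generator realizing the arc has a description of length $O(m)$ and can be found by prefix search. By Toda's theorem, $\mathrm{PH}\subseteq\mathrm{P}^{\#\mathrm{P}}$ \cite{Toda}, our oracle suffices. Finding $s$ amounts to finding a path from $(d,d')$ to the diagonal.

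Now let $z\in R$, and let $z'=s'(z)$ minimize $g$ on the orbit $Sz$. If $y\in Sz$ has this minimum loss, then for any endomorphism $u$, the values $g(t^u(y))$ are all at least $g(y)$. Their average over $t\sim\tau$ is at most $g(y)$ by \eqref{eq:tau}, so they all equal $g(y)$. Hence $g$ is constant on $Sz'$. The map $s=(e\circ s')^N$ has image $B$, is the identity on $B$, and sends $z$ into $Sz'$. This proves (b).

For (a), the set $G$ consists of permutations and is closed under composition, so it is a group. If $z\in R\cap B$, then $z=s(z)\in Sz'$. Therefore $Sz=Sz'$, and $g$ is constant on $Sz$.
\end{proof}

The next lemma is the key step. Inside the box, we can take an almost unanimous vote among $p$ decisions, at the price of a constant factor in the loss. The operation $F$ need not respect such votes. We show that its errors can be undone by members of $G$, which cost nothing.

\begin{lem}\label{lem:vote}
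For all $y^1,\ldots,y^p\in R\cap B$, there is $y\in R\cap B$ with $g(y)\le c\max_jg(y^j)$, such that $y_i=d$ whenever at least $p-1$ of the labels $y^1_i,\ldots,y^p_i$ equal $d$.
\end{lem}

\begin{proof}
Since $e(R)=R\cap B$, the projections of $R\cap B$ are the sets $B_i$. In this proof, all operations on $B$ act coordinatewise, possibly in different ways at different coordinates. Call a binary operation $q$ on $B$ \emph{neutral} if $q(y,y)=y$ for all $y\in B$, and the map $y\mapsto q(y,u(y))$ belongs to $G$ for every endomorphism $u$ of $R\cap B$.

\textbf{Claim 1:} If $q$ is neutral, then $q(\cdot,z)\in G$ for all $z\in R\cap B$, and $q(\cdot,z)^N$ is the identity for all $z\in B$.

For the first part, take $u$ to be constant. Each $d\in B_i$ is the $i$-th coordinate of a point of $R\cap B$, so $q_i(\cdot,d)$ permutes $B_i$. This gives the second part.

\textbf{Claim 2:} If $q$ and $q'$ are neutral, so are $(y,z)\mapsto q(q'(y,z),z)$ and $(y,z)\mapsto q(q'(y,z),y)$.

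Both are idempotent. Given $u$, let $\sigma(y)=q'(y,u(y))$, so that $\sigma\in G$. Let $v=u$ for the first operation, and let $v$ be the identity for the second. The map $y\mapsto q(\sigma(y),v(y))$ is $\sigma$ followed by $y'\mapsto q(y',v(\sigma^{-1}(y')))$. The latter is in $G$, because $v\circ\sigma^{-1}$ is an endomorphism of $R\cap B$. This proves the claim.

The point $z^*=F(y^1,\ldots,y^p)$ lies in $R$ by \eqref{eq:F}. Choose $s$ for $z^*$ as in Lemma~\ref{lem:box}(b), and let $F_0=s\circ F$, an operation on $B$. For a $p$-ary operation $H$, write $H^{[l]}(y,z)$ for its value when argument $l$ is $z$ and all other arguments are $y$. Since $F$ is cyclic, $F_0^{[l]}=s\circ t_F$ for every $l$. This operation is idempotent on $B$. If $u$ is an endomorphism of $R\cap B$, then $u\circ e$ is an endomorphism of $R$ that agrees with $u$ on $B$. Thus $y\mapsto s(t_F(y,u(y)))$ is the restriction to $B$ of $e\circ s\circ t_F^{u\circ e}$, and lies in $G$. So every $F_0^{[l]}$ is neutral.

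We now correct the argument positions one at a time. For $j=1,\ldots,p$, put $q=F_{j-1}^{[j]}$ and
\begin{equation}\label{eq:correct}
F_j(z^1,\ldots,z^p)=q(\cdot,z^j)^{N-1}\big(F_{j-1}(z^1,\ldots,z^p)\big).
\end{equation}
By induction and Claim 2, every $F_j^{[l]}$ is neutral. Moreover, $F_j^{[l]}(y,z)=y$ for all $l\le j$. Indeed, for $l=j$ its value is $q(\cdot,z)^N(y)=y$, by Claim 1. For $l<j$ its value is $q(\cdot,y)^{N-1}(y)=y$, by induction and idempotence. Hence $y=F_p(y^1,\ldots,y^p)$ respects every almost unanimous vote.

Finally, each $y^j$ lies in $R\cap B$. On the input $(y^1,\ldots,y^p)$, each step \eqref{eq:correct} therefore applies a member of $G$, by Claim 1. By Lemma~\ref{lem:box}, $y\in R\cap B$ and
\[
g(y)=g(s(z^*))\le g(z^*)\le c\max_jg(y^j).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:local}
Let $a\in B$ and $\epsilon<\infty$. If every pattern of $a$ extends to a point of $B$ with loss at most $\epsilon$, then $g(a)\le L\epsilon$.
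\end{lem}

\begin{proof}
We prove by induction on $k$ that, for every set $I$ of coordinates with $|I|(1-\frac1{2p})^k<p$, some point of $B$ agrees with $a$ on $I$ and has loss at most $c^k\epsilon$. For $|I|<p$, and in particular for $k=0$, this follows from the hypothesis. Otherwise, split $I$ into parts $I_1,\ldots,I_p$, each of size at least $\lfloor|I|/p\rfloor\ge|I|/(2p)$. By induction, some $y^j\in B$ agrees with $a$ on $I\setminus I_j$ and has loss at most $c^{k-1}\epsilon$. At each coordinate in $I$, at least $p-1$ of these points agree with $a$, so Lemma~\ref{lem:vote} completes the step. For $k=2p\lceil\log_2m\rceil$, we may take $I$ to be the set of all coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zoom}]
We maintain the following invariant: $K$ contains all optimal decisions that lie in $B$, and $Z(a)\ge\beta$ for all $a\in K$. It holds initially. By Lemma~\ref{lem:box}(b), it implies that $K$ contains an optimal decision. Let $\gamma=Z^*-\beta$, an integer with $0\le\gamma\le Z^*$. Then
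\begin{equation}\label{eq:P}
\gamma^T\le P_\emptyset\le|D|^m\gamma^T .
\end{equation}
If $P_\emptyset=0$, then $\gamma=0$ and the output is correct. Suppose that $\gamma>0$, and say that a pattern $\alpha$ \emph{passes} if $P_\alpha\ge|D|^{-m}P_\emptyset$.

A pattern of an optimal decision in $B$ has $P_\alpha\ge\gamma^T$, so it passes. Such decisions therefore remain in $K$. Conversely, if $\alpha$ passes, then some $y\in K$ extending it has $(Z(y)-\beta)^T\ge|D|^{-2m}\gamma^T$. Our choice of $T$ gives $|D|^{-2m/T}\ge1-\frac1{2L}$, so $Z(y)\ge Z^*-\frac{\gamma}{2L}$. By Lemma~\ref{lem:local} and Bernoulli's inequality, every $a$ in the new set $K$ satisfies
\[
Z(a)\ge Z^*\Big(1-\frac{\gamma}{2LZ^*}\Big)^L\ge Z^*-\frac\gamma2=\beta+\frac\gamma2 .
\]
By \eqref{eq:P}, we have $\gamma/4\le P_\emptyset^{1/T}/4\le\gamma/2$. Since $Z(a)$ is an integer, the invariant holds for the new $\beta$, and the new gap is at most $3\gamma/4$. The algorithm stops after $O(1+\log Z^*)$ rounds, which is polynomial in the input size.

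The set $K$ is always described by $B$ and a list of $O(m^{p-1})$ patterns. By the binomial theorem,
\[
P_\alpha=\sum_{j=0}^T\binom Tj(-\beta)^{T-j}\Bigg[\sum_{a\in K,\ a\text{ extends }\alpha}\ \sum_{x^{(1)},\ldots,x^{(j)}}\ \prod_{i=1}^jw(a,x^{(i)})\Bigg].
\]
Each bracket is one \#P query, on $j$ replicates of the model. Testing whether $Z$ vanishes and finding a member of $K$ require only NP queries.
\end{proof}

\subsection{Removing the Oracle in the Balanced Case}

For balanced languages, replicates are needed only in the analysis.

\begin{thm}\label{thm:balanced}
If $\Gamma$ is balanced, then $\MMAP(\Gamma)$ is solvable in polynomial time.
\end{thm}

\begin{proof}
Using \cite{CCL} and evidence, we can evaluate $Z(a)$ in polynomial time. We can also test whether a partial decision is \emph{feasible}, meaning that it extends to some $a$ with $Z(a)>0$. Assume that $Z$ is non-zero. The \emph{menu} of a feasible prefix $\alpha\in D^{i-1}$ is the set of labels $d$ for which $(\alpha,d)$ is feasible.

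For each $k\ge1$, the matrix $M_k(\alpha,d)=\sum_{z\in D^{m-i}}Z(\alpha,d,z)^k$ is a marginal, so it is block-rank-1. Hence any two menus at position $i$ are equal or disjoint, and prefixes with the same menu have proportional rows in $M_k$. Taking $k$-th roots and letting $k\to\infty$, they also have proportional rows in the matrix $\max_zZ(\alpha,d,z)$. The best next label thus depends only on the menu.

We tabulate a best label for every menu, for $i=m,\ldots,1$. For each $d$ such that $a_i=d$ is feasible, we find a prefix $\alpha$ with $(\alpha,d)$ feasible, one variable at a time, and compute its menu. This finds all menus at position $i$. For each $d'$ in the menu, the tables for later positions give an optimal completion of $(\alpha,d')$. We evaluate these completions and record the best $d'$. Following the tables from position $1$ gives an optimal decision.
\end{proof}

\section{Hardness of the Frustrated Case}

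\begin{thm}\label{thm:hard}
$\Gamma$ is frustrated if and only if it is not cyclic. In this case, the threshold version of $\MMAP(\Gamma)$ is $\NPPP$-complete.
\end{thm}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:zoom}, \ref{thm:balanced} and~\ref{thm:hard}. The \#P-hardness in (ii) holds already without decision variables, by \cite{CCL}.

If $\Gamma$ is not cyclic, its marginals can imitate Boolean constraints. Let $\NAE$ be the set of the six Boolean triples whose entries are not all equal. The following lemma adapts standard tools from valued constraint satisfaction, and is proved in the appendix.

\begin{lem}\label{lem:gadget}
If $\Gamma$ is not cyclic, there are a set $A\subseteq D$, a surjection $\pi:A\to\{0,1\}$ and a constant $C$ with the following property. Let $U$ be either of the relations
\[
U_{\ne}=\{y\in A^2:\pi(y_1)\ne\pi(y_2)\},\qquad U_{\NAE}=\{y\in A^3:\pi(y)\in\NAE\}.
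\]
Given $T\ge1$, we can construct in time polynomial in $T$ a model and a positive rational scale factor, such that the scaled marginal lies in $[1/C,C]$ on $U$ and is at most $C\exp(-T)$ elsewhere.
\end{lem}

These gadgets enforce constraints, but they give different weights to different solutions. To count solutions, we must make the weights equal to exponential precision. We use long paths to forget everything about a label except its image under $\pi$, and then use symmetry to cancel the remaining weights.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\textbf{Claim 1:} A cyclic language is not frustrated.

Suppose $h,d,d'$ witness frustration, and let $g$ be the loss of $h$. For a prime $p>|D|$, arrange the $p$ labels $d,d',d,d',\ldots,d$ around a cycle. One of the $p$ consecutive pairs is $(d,d)$, and all others have loss zero. A cyclic operation maps these pairs to a pair $(b,b)$. By \eqref{eq:fpol}, $0<\min_bg(b,b)\le g(d,d)/p$. Since $g(d,d)$ is finite, this fails for large $p$.

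\textbf{Claim 2:} If $\Gamma$ is not cyclic, the threshold version is $\NPPP$-hard.

Given a Boolean circuit on inputs $(\alpha,\xi)$ and an integer $k^*$, it is $\NPPP$-hard to decide whether some $\alpha$ has at least $k^*$ accepting $\xi$ \cite{LGM}. We first convert the circuit into a conjunction $\varphi$ of $\NAE$ constraints on literals. Write it with AND gates and negations, and add a decision variable $o$. For each gate $z=l\wedge l'$, make $z$ a summed variable and impose
\[
\NAE(l,l',\neg z),\qquad\NAE(l,o,\neg z),\qquad\NAE(l',o,\neg z).
\]
These force $z$ to be the majority of $l,l',o$. Also impose $\NAE(l_{\rm out},o,o)$ on the output literal. For $o=0$, the solutions correspond bijectively to accepting inputs. Complementing all variables preserves $\varphi$, so $o=1$ gives the same maximum. Thus $\varphi$ has the same maximum count as the circuit, which we call $\mathrm{OPT}(\varphi)$. Let $n$ be the number of variables and constraints of $\varphi$. We may assume $1\le k^*\le2^n$.

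\emph{Construction.} Let $H$ and $Q$ be the scaled gadgets for $U_{\ne}$ and $U_{\NAE}$. Multiplying $H$ by its transpose entrywise and enlarging $C$, we may assume that $H$ is symmetric. A \emph{wire} of length $j$ is a path of $j$ copies of $H$. Let $\ell$ be an even integer.
\begin{itemize}
\item For each Boolean variable $z$, create two variables $y_z,y_{\neg z}$ over $D$, called \emph{hubs}, and join them by a wire of length $\ell+1$.
\item Replace each constraint by six equivalent ones: its three rotations, with and without complementing all three literals. For each of the six, place $Q$ on three new variables, and join each of these by a wire of length $\ell$ to the hub of its literal.
\end{itemize}
The hubs of Boolean decision variables are the decision variables, and all other variables are summed. Notice that $y_z$ and $y_{\neg z}$ meet the same number $k_z$ of wires.

\emph{The ideal model.} First replace $H$ and $Q$ by functions $H_0$ and $Q_0$ that agree with them on $U_{\ne}$ and $U_{\NAE}$, and vanish elsewhere. Let $A_b=\pi^{-1}(b)$. The block of $H_0$ on $A_0\times A_1$ has entries in $[1/C,C]$. Let $\Lambda$ be its top singular value, and let $v:A\to\mathbb{R}_{>0}$ list the two corresponding unit singular vectors. By the Perron--Frobenius theorem and compactness, $\Lambda$ and the entries of $v$ lie between positive constants, and the other singular values are at most $\rho\Lambda$ for a constant $\rho<1$. None of these constants depends on $T$. A wire of length $j$ with ends $y,y'\in A$ therefore has weight
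\begin{equation}\label{eq:wire}
\Lambda^jv(y)v(y')\big(1+O(\rho^j)\big)\qquad\text{if }\pi(y)+\pi(y')\equiv j\pmod2,
\end{equation}
and it has weight zero in all other cases. Hence only configurations that encode a solution of $\varphi$ through $\pi$ contribute.

Ignore the error factor in \eqref{eq:wire} for the moment. Apart from a fixed power of $\Lambda$, the weight of a solution is then a product of the following terms.
\begin{itemize}
\item A summed Boolean variable $z$ contributes $\sigma_0(k_z)\sigma_1(k_z)$, where $\sigma_b(k)=\sum_{y\in A_b}v(y)^k$.
\item A constraint contributes $\prod_{b\in\NAE}\sum_{y:\pi(y)=b}Q_0(y)v(y_1)v(y_2)v(y_3)$, because its six copies see each triple of $\NAE$ exactly once.
\item A Boolean decision variable $z$ contributes $(v(y_z)v(y_{\neg z}))^{k_z}$. For either value of $z$, the best choice of the two labels gives $(\max_{A_0}v\cdot\max_{A_1}v)^{k_z}$.
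\end{itemize}
With the best labels, the product is a number $\kappa\ge\exp(-O(n\ell))$ that does not depend on the solution. There are $O(n)$ wires, so the ideal model has optimum $\kappa\,\mathrm{OPT}(\varphi)(1+O(\rho^\ell))^{O(n)}$. Since $\mathrm{OPT}(\varphi)\le2^n$, a suitable $\ell=O(n)$ puts this within $\kappa/10$ of $\kappa\,\mathrm{OPT}(\varphi)$.

\emph{The actual model.} Viewed as a product of copies of $H$ and $Q$, the model has $O(n\ell)$ variables and factors. Passing from $H_0,Q_0$ back to $H,Q$ changes the value of any decision by at most $\exp(O(n\ell)-T)$. This is at most $\kappa/10$ for a suitable $T=O(n^2)$. The optimum is then within $\kappa/5$ of $\kappa\,\mathrm{OPT}(\varphi)$, so any threshold within $\kappa/10$ of $(k^*-\frac12)\kappa$ decides whether $\mathrm{OPT}(\varphi)\ge k^*$. Such a threshold is computable in polynomial time, since it needs only polynomially many bits of the top singular value and vectors of a constant-size rational matrix. Finally, we adjust it by the known scale factors of the gadgets.

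\textbf{Claim 3:} If $\Gamma$ is not cyclic, it is frustrated.

Apply the same construction to $\bigwedge_{i=1}^r\NAE(z,z',\xi_i)$, where $2^r\ge4|D|^2$. Sum out everything except $y_z$ and $y_{z'}$, to obtain a marginal $h_0$. Put $\psi(y)=v(y)^{k_z}/\sigma_{\pi(y)}(k_z)$ on $A$. Then $\psi\le1$, and $\psi\ge1/|D|$ somewhere in each of $A_0$ and $A_1$. Choose $\ell$ and then $T$ large enough. By the analysis above, $h_0$ is positive on $A^2$, and a positive multiple of it is everywhere within $1/10$ of the function
\[
(y,y')\mapsto
\begin{cases}
2^r\psi(y)\psi(y')&\text{on }U_{\ne},\\
\psi(y)\psi(y')&\text{on }A^2\setminus U_{\ne},\\
0&\text{elsewhere.}
\end{cases}
\]
This function is symmetric, is at least $4$ somewhere on $U_{\ne}$, and is at most $1$ outside $U_{\ne}$. So all maximizers of $h(y,y')=h_0(y,y')h_0(y',y)$ lie in $U_{\ne}$, and $h$ witnesses frustration.
\end{proof}

\section{Examples}

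We apply Theorem~\ref{thm:main} to the two main model families in the experiments of \cite{Xue}, and to two close relatives.

\medskip\noindent
{\bf 2-SAT} Summing out $x$ and $x'$ from $(\neg x\vee y)(\neg x\vee\neg y')(\neg x'\vee y')(\neg x'\vee\neg y)$ gives $2$ if $y\ne y'$, and $1$ otherwise. The language is frustrated, so Marginal MAP is $\NPPP$-complete, although satisfiability is easy.

\medskip\noindent
{\bf Monotone 2-SAT} Allow only the clauses $\neg y\vee\neg y'$. The coordinatewise minimum of decisions with positive value is at least as good as each of them, so the language is cyclic. It is not balanced. Marginal MAP is thus equivalent to \#P, although even approximate counting is NP-hard for these formulas \cite{Roth}.

\medskip\noindent
{\bf Ising Models} An antiferromagnetic coupling is itself a witness of frustration, so models with mixed couplings are in case (iii). With non-zero ferromagnetic couplings and arbitrary fields, all marginals are log-supermodular \cite{AD,BDGJ}. A symmetric one satisfies $h(0,0)h(1,1)\ge h(0,1)^2$, and we are in case (ii).

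\medskip\noindent
{\bf Ferromagnetic Potts Models} With three labels, ferromagnetism no longer helps. Let $f(y,y')$ be $2$ if $y=y'$, and $1$ otherwise. Using evidence, high powers of $f(\cdot,d)f(\cdot,d')$ approach the indicator of $\{d,d'\}$, up to scale. Take a path on four variables, and restrict them in this way to $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ and $\{1,2\}$. In the limit, the marginal of the two ends is
\[
\begin{pmatrix}1&1\\2&1\end{pmatrix}
\begin{pmatrix}1&1\\1&2\end{pmatrix}
\begin{pmatrix}2&1\\1&1\end{pmatrix}
=\begin{pmatrix}7&5\\10&7\end{pmatrix}.
\]
Its entrywise product with its transpose has $49$ on the diagonal and $50$ off the diagonal. The strict inequality persists for large finite powers, so we are in case (iii).

\section{Conclusion}

We have classified the complexity of exact Marginal MAP for all finite sets of non-negative rational potentials, with evidence. Unless $\NPPP=\mathrm{P}^{\mathrm{PP}}$, whenever the problem reduces to counting at all, it does so by pruning the domains and then repeatedly subtracting a baseline and replicating. The result is a theoretical one, since the exponent of the running time depends on the language and may be large. We leave open whether frustration can be decided from the tables of the potentials, and whether a similar trichotomy holds when evidence is forbidden.

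\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:gadget}}

A \emph{clone} is a set of operations that contains the projections and is closed under composition. We use the following known result.

\medskip\noindent
{\bf Theorem} (Taylor \cite{Taylor}; Bulatov and Jeavons \cite{BJ}; Barto and Kozik \cite{BK}). \emph{Let $\mathcal{C}$ be a clone of idempotent operations on $D$, and suppose that for some prime $p>|D|$ it has no cyclic operation of arity $p$. Then there are $A\subseteq D$ and a surjection $\pi:A\to\{0,1\}$ such that every $f\in\mathcal{C}$ preserves $A$ and has an index $j$ with $\pi(f(d_1,\ldots,d_k))=\pi(d_j)$ for all $d_1,\ldots,d_k\in A$.}

\medskip
Steps 2 and 3 below are known for rational-valued costs \cite{KO}. Our losses are logarithms, so we include the proofs.

\medskip\noindent
{\bf Step 1: A Finite Set of Marginals} Let $p>|D|$ be a prime for which the definition of a cyclic language fails. Each non-trivial instance of \eqref{eq:fpol} requires $\omega$ to vanish on certain operations and to satisfy a linear inequality. It therefore defines a closed subset of the simplex. By compactness, some finite set $\Delta\subseteq\langle\Gamma\rangle$ of non-zero marginals has no $p$-ary fractional polymorphism supported on cyclic operations. We add the evidence indicators to $\Delta$.

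Let $\mathcal{C}$ be the union of the supports of all fractional polymorphisms of $\Delta$. Its members are idempotent. The uniform distribution on the $k$-ary projections is a fractional polymorphism. So is the distribution of $f(f_1,\ldots,f_r)$, when $f$ and the $k$-ary operations $f_1,\ldots,f_r$ are drawn independently from fractional polymorphisms. Hence $\mathcal{C}$ is a clone.

\medskip\noindent
{\bf Step 2: No Cyclic Operation} Suppose that a $p$-ary fractional polymorphism $\omega$ of $\Delta$ gives probability $\eta>0$ to a cyclic operation. For a $p$-ary operation $f$, let $\hat f:D^p\to D^p$ list the values of $f$ on the $p$ rotations of its input. The map $\hat f$ commutes with rotation, and it is invariant under rotation if $f$ is cyclic. Draw $f_1,\ldots,f_r$ independently from $\omega$, and take a uniformly random output coordinate of $\hat f_r\circ\cdots\circ\hat f_1$. By \eqref{eq:fpol}, no step increases the expected average loss of $p$ tuples, so this defines a fractional polymorphism. The resulting operation is cyclic as soon as one $f_i$ is, which has probability at least $1-(1-\eta)^r$. A limit point as $r\to\infty$ contradicts the choice of $\Delta$.

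So $\mathcal{C}$ has no cyclic operation of arity $p$, and the theorem gives $A$ and $\pi$. Every operation in $\mathcal{C}$ then preserves $U_{\ne}$ and $U_{\NAE}$.

\medskip\noindent
{\bf Step 3: A Separating Function} Let $U=\{z^1,\ldots,z^k\}$. Let $\mathcal{P}$ be the set of $k$-ary operations that preserve the support of every member of $\Delta$. Let $j$ range over the finitely many choices of $Z\in\Delta$ and of tuples $y^1,\ldots,y^k$ in the support of $Z$. With $g$ the loss of $Z$, put
\[
Z_j(f)=Z(f(y^1,\ldots,y^k)),\qquad E_j(f)=g(f(y^1,\ldots,y^k))-\frac1k\sum_ig(y^i).
\]
By the definition of $\mathcal{C}$, any non-negative vector $\omega$ on $\mathcal{P}$ with $\sum_f\omega(f)E_j(f)\le0$ for all $j$ vanishes outside $\mathcal{C}$. By Farkas' lemma, there are $\lambda_j\ge0$ such that $E=\sum_j\lambda_jE_j$ satisfies $E\ge0$ on $\mathcal{P}$ and $E\ge1$ on $\mathcal{P}\setminus\mathcal{C}$. The average of $E$ over the $k$ projections is zero, so $E$ vanishes on each of them.

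Farkas' lemma holds over any ordered field. We may therefore take each $\lambda_j$ to be a fixed rational expression in logarithms of rationals. Given $T$, we can then compute integers $n_j$ with $T\lambda_j<n_j\le T\lambda_j+2$ in polynomial time.

\medskip\noindent
{\bf Step 4: The Gadget} Introduce one variable for each element of $D^k$, so that an assignment to these variables is an operation $f:D^k\to D$. The function $\Phi(f)=\prod_jZ_j(f)^{n_j}$ is a marginal, built from $O(T)$ replicates of members of $\Delta$. Divide it by its value at the first projection. The result vanishes outside $\mathcal{P}$, since all $n_j\ge1$, and it equals $\exp(-TE(f)+O(1))$ on $\mathcal{P}$.

Keep free the variables indexed by $(z^1_i,\ldots,z^k_i)$, one for each coordinate $i$ of $U$, and sum out the rest. These variables are distinct for both choices of $U$, and their values form the tuple $f(z^1,\ldots,z^k)$. The sum has a constant number of terms, each of which is $O(1)$. Each $z^l\in U$ receives weight $\Omega(1)$ from the $l$-th projection. A tuple outside $U$ receives weight only from operations outside $\mathcal{C}$, so its total weight is $O(\exp(-T))$. \qed

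\end{document}
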